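# Gains and losses of BFGS-like updates of constraint preconditioners under worst-case rounding errors

Claude

*Autonomous unpublished manuscript*

**Summary**

We compare two conjugate gradient procedures for Karush-Kuhn-Tucker (KKT) systems. FIXED uses one constraint preconditioner throughout. BFGS-C updates it with the first $q$ search directions and restarts. The two coincide in exact arithmetic. We ask how far apart their worst-case iteration counts can be when every operation of the null-space form of the iteration may be perturbed by $\delta$.

We prove that the update removes the effect of large outlying eigenvalues, provided that they are simple, separated, and present in the initial residual, that $q$ is large enough, and that $\delta$ is small enough. We then construct systems with preconditioned condition number at most $\delta^{-1/K}$, for any large fixed $K$ and all sufficiently small $\delta$. On one family, at a fixed tolerance, BFGS-C needs $O(q\ln q)$ iterations and FIXED can need $\exp(\Omega(\sqrt{q/K}))$. Two further families show that, with $q=1$, either procedure can need $k^{6/5}$ iterations while the other never needs more than $k$, for arbitrarily large $k$. The lower bounds concern admissible perturbations, not a particular machine arithmetic.

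**KEYWORDS**

BFGS-like updates, conjugate gradient method, constraint preconditioners, KKT linear systems, rounding errors

## 1 | INTRODUCTION

Interior point methods for convex quadratic programming require the solution of KKT systems

$$Hu=d,\qquad H=\begin{bmatrix}G&A^T\\A&0\end{bmatrix},\qquad G=Q+\Theta,\tag{1}$$

where $Q$ is symmetric positive semidefinite, $\Theta$ is diagonal and positive definite, and $A$ has full row rank. A constraint preconditioner (CP) replaces $G$ by a simpler matrix and makes the preconditioned conjugate gradient (PCG) method applicable.[1,2] Since factorizing a CP is expensive, a "seed" CP is often kept for several interior point iterations.

Bergamaschi et al.[3] improve the seed by a BFGS-like formula, extending the limited-memory preconditioners of Gratton et al.[4] One of their procedures, BFGS-C, builds the update from the first $q$ PCG directions of the very system being solved. They prove that in exact arithmetic it gives the same iterates as the procedure FIXED, which makes no update. Yet it takes markedly fewer iterations in their experiments, and they leave the explanation open.

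This suggests a quantitative question. *Over all rounding errors of a given size, how far apart can the two procedures be, and is the update always on the winning side?*

The equivalence of BFGS and conjugate gradient (CG) iterations is classical,[5] and limited-memory versions have been studied and compared numerically.[6,7] Other works address the robustness of two-level preconditioners,[8] rounding errors in spectral limited-memory preconditioners,[9] and reorthogonalization with limited storage.[10]

For CG itself, Greenbaum[11] proved that a perturbed run is an exact run for a larger matrix whose eigenvalues lie near the original ones. Greenbaum and Strakoš[12] tested this model, and Notay[13] analyzed outlying eigenvalues under rounding. Musco et al.[14] gave lower bounds for the polynomial problem in Greenbaum's estimate, which limit that estimate rather than the iteration. Exact rounding examples and block extensions are given by Sinha.[15] We know of no previous theorem separating the iteration counts of BFGS-C and FIXED.

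In the error model of Section 2, and for sufficiently small errors, we obtain the following answers.

- If $q$ is large enough, BFGS-C is insensitive to large, simple, separated outliers that are present in the initial residual (Theorem 4).
- The gain can be superpolynomial, even though FIXED also reorthogonalizes its first $q$ directions (Theorem 5).
- The update can also lose. With $q=1$, either procedure can be slower than the other by a power of the iteration count (Theorem 6).

The proofs use two tools. The first is a form of Greenbaum's theorem with a radius linear in the error size, which we obtain by applying Paige's augmentation[16] repeatedly. The second is a converse, which turns exact runs for larger matrices into perturbed runs. It is related to the envelope of an eigenvalue cluster studied by Parlett.[17]

Section 2 describes the procedures and the error model. Section 3 develops the two tools. Upper bounds are proved in Section 4 and separations in Section 5, and Section 6 concludes. Two technical lemmas are proved in Appendix A.

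Throughout, $\|\cdot\|$ is the 2-norm, $\|v\|_M^2=v^TMv$, $\Lambda(M)$ is the spectrum of $M$, and $\mathcal K_q(M,v)=\operatorname{span}\{v,\dots,M^{q-1}v\}$. The letter $c$ denotes absolute positive constants, not always the same.

## 2 | THE FIXED AND BFGS-C PROCEDURES

Let $\widehat E$ be the positive definite $(1,1)$ block of the seed CP. Let the columns of $Z$ be a basis of the null space of $A$ with $Z^T\widehat EZ=I$. From a starting guess that satisfies the constraints, PCG for (1) is equivalent to CG for

$$Cx=b,\qquad C=Z^TGZ,\qquad x_0=0,$$

where $b$ is $Z^T$ times the first block of the initial residual.[3] We normalize $\|b\|=1$ and write $\lambda_{\min}=\min\Lambda(C)$.

In these coordinates, the BFGS-C update replaces the inverse preconditioner $I$ by

$$R=SS^T+(I-SS^TC)(I-CSS^T),\qquad S=\left[\frac{p_0}{\|p_0\|_C},\dots,\frac{p_{q-1}}{\|p_{q-1}\|_C}\right].\tag{2}$$

We write $\approx$ for equality up to an arbitrary error of norm at most $\delta$. A **$\delta$-run** starts from $r_0\approx b$, $p_{-1}=0$, and satisfies

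$$\begin{aligned}
\rho_j&\approx r_j^TRr_j, & p_j&\approx Rr_j+\beta_jp_{j-1}, & \alpha_j&\approx\rho_j/(p_j^TCp_j),\\
r_{j+1}&\approx r_j-\alpha_jCp_j, & x_{j+1}&\approx x_j+\alpha_jp_j,
\end{aligned}\tag{3}$$

where $\beta_0=0$ and $\beta_j=\rho_j/\rho_{j-1}$. It stops at the first $j$ with $\rho_j\le\varepsilon^2$, and this $j$ is its iteration count. The two procedures are the following.

- **FIXED.** We take $R=I$. For $j<q$, if $|p_j^TCp_l|>\delta$ for some $l<j$, a combination of earlier directions is subtracted from $p_j$ so that $|p_j^TCp_l|\le\delta$ for all $l<j$.
- **BFGS-C.** The first $q$ iterations are as in FIXED. Then $R$ is defined by (2), and the iteration restarts with $\beta_q=0$.

We denote by $N_F$ and $N_B$ the suprema of their iteration counts over all $\delta$-runs. The model does not include errors in the multipliers or drift from the constraints.

We assume that, for some $\Gamma\ge2$,

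$$\Lambda(C)\subset[\Gamma^{-1},\Gamma],\qquad \Gamma^{-1}\le\varepsilon<1,\qquad q\le\Gamma,\qquad \delta=\Gamma^{-K},\quad K\ge K_0,\tag{4}$$

where $K_0$ is a sufficiently large absolute constant. The symbol $O_*(\eta)$ denotes a quantity of norm at most $\Gamma^c\eta$.

A run is **plain** if $R=I$ and there is no reorthogonalization. For plain runs we only require $\|b\|\le\Gamma$. Exact CG is a particular plain run.

**Lemma 1.** *Let a plain $\delta$-run satisfy $\rho_j>\varepsilon^2$ for $j\le k$, where $k\le\Gamma$. Then $\|r_j\|$, $\|p_j\|$, $\rho_j$, and $\alpha_j$ lie in $[\Gamma^{-c},\Gamma^c]$ for $j\le k$, and $r_j^Tr_{j+1}=O_*(\delta)$ for $j<k$.*

**Lemma 2.** *In either procedure, those of the first $q$ iterations that are performed form a plain $O_*(\delta)$-run. If all of them are performed, then*

$$\|r_q\|_{C^{-1}}^2\le\|b\|_{C^{-1}}^2+O_*(\delta),\qquad S^TCS=I+O_*(\delta),$$

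*and $\operatorname{range}(S)\supseteq\mathcal K_q(C',p_0)$ for some symmetric $C'=C+O_*(\delta)$.*

The bounds of Lemma 1 show that using normwise relative errors in (3), as is usual in floating-point analysis, would change $\delta$ only by a factor $\Gamma^c$.

Our examples have $C$ diagonal with $\lambda_{\min}\ge1$. Every such pair $(C,b)$ comes from a system (1). Take

$$Q=\frac14\begin{bmatrix}I&b\\b^T&1\end{bmatrix},\qquad \Theta=\begin{bmatrix}C-\frac14I&0\\0&1\end{bmatrix},\qquad A=[0\ \cdots\ 0\ 1],\qquad d=[0\ \cdots\ 0\ {-4}]^T,$$

and $\widehat E=\operatorname{diag}(Q+\frac34I)=I$. The starting guess of Bergamaschi et al.,[3] obtained by applying the inverse seed to $d$, then has reduced residual $b$.

## 3 | PERTURBED RUNS AND EXACT RUNS ON NEARBY SPECTRA

Set $a_j=1/\alpha_j$, $\bar a_j=\beta_j/\alpha_{j-1}$, and $\bar a_0=0$. Eliminating the directions from a plain run gives, under the hypotheses of Lemma 1,

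$$Cr_j=-a_jr_{j+1}+(a_j+\bar a_j)r_j-\bar a_jr_{j-1}+O_*(\delta).\tag{5}$$

For a finite set $\Lambda$, we define

$$\omega_k(\Lambda,\eta)=\min_{\deg\varphi\le k,\ \varphi(0)=1}\ \max_{x\in\mathbb R,\ \operatorname{dist}(x,\Lambda)\le\eta}|\varphi(x)|.$$

**Theorem 1.** *Under the hypotheses of Lemma 1,*

$$\varepsilon^2<(k+1)\,\rho_0\,\omega_k(\Lambda(C),\Gamma^c\delta)^2.$$

*Proof.* Let $V$ have columns $r_j/\sqrt{\rho_j}$, $j=0,\dots,k$. For matrices with $k+1$ columns, write $\equiv$ if their first $k$ columns differ by $O_*(\delta)$. This relation is preserved under multiplication by an $O_*(1)$ matrix on the left, or by an upper triangular one on the right.

By (5), $CV\equiv VJ$, where $J$ is symmetric tridiagonal with

$$J_{jj}=a_j+\bar a_j,\qquad J_{j+1,j}=-a_j\sqrt{\beta_{j+1}}.$$

The vector $z=(\rho_j^{-1/2})_{j=0}^k$ is orthogonal to the first $k$ columns of $J$.

By Lemma 1, $V^TV=I+U+U^T+O_*(\delta)$, where $U_{il}=0$ unless $l\ge i+2$. Since $V^TCV$ is symmetric, the leading $k\times k$ block of $JV^TV-V^TVJ$ is $O_*(\delta)$. This commutator equals

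$$(JU-UJ)-(JU-UJ)^T+O_*(\delta),$$

and $JU-UJ$ is strictly upper triangular. Hence $JU\equiv UJ$.

Following Paige,[16] set $M=(I+U)^{-1}$, $Y=I-M$, and $X=VM$. Since $(I+U)+(I+U)^T\succeq\frac12I$, we have $\|M\|\le4$. Therefore $JM\equiv MJ$, and

$$JY\equiv YJ,\qquad CX\equiv XJ,\qquad X^TX=I-Y^TY+O_*(\delta).$$

The last relation gives $\|Y^i\|\le2$ for $i\le k$. Moreover, $Y$ is strictly upper triangular, so $Y^{k+1}=0$.

Let $W$ be obtained by stacking $X,XY,\dots,XY^k$ vertically. Telescoping sums give

$$W^TW=I+O_*(\delta),\qquad (I\otimes C)W\equiv WJ.$$

Replacing $W$ by its polar factor, we may assume that $W^TW=I$.

Let $W_1$ and $F$ consist of the first $k$ columns of $W$ and of $(I\otimes C)W-WJ$, respectively. The matrix $W_1^TF$ is symmetric. Thus

$$\widetilde C=I\otimes C-FW_1^T-W_1F^T+W_1(W_1^TF)W_1^T$$

is symmetric, and its eigenvalues are within $O_*(\delta)$ of $\Lambda(C)$. The first $k$ columns of $\widetilde CW$ and $WJ$ agree exactly.

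Let $\mathbf e$ be the first coordinate vector. If $\deg\varphi\le k$ and $\varphi(0)=1$, then $\varphi(\widetilde C)W\mathbf e=W\varphi(J)\mathbf e$. Consequently,

$$\rho_0^{-1/2}=z^T\varphi(J)\mathbf e\le\|z\|\,\|\varphi(\widetilde C)\|.$$

The result follows from $\|z\|^2<(k+1)/\varepsilon^2$. □

The next theorem goes in the opposite direction. It shows that one simple eigenvalue can imitate a whole cluster.

**Theorem 2.** *Let $C$ and $\widetilde C$ be diagonal matrices of order at most $\Gamma$, with spectra in $[\Gamma^{-1},\Gamma]$. Let $b$ and $\tilde b$ be nonnegative vectors of norm at most $\Gamma$, and let $0<\eta\le\Gamma^{-K_0}$. Suppose that the coordinates of $\widetilde C$ are partitioned into nonempty groups, one for each coordinate $i$ of $C$, with the following properties.*

1. *The norm of $\tilde b$ on group $i$ differs from $b_i$ by at most $\eta$.*
2. *The eigenvalues in group $i$ are within $\eta$ of $C_{ii}$ if the group is a singleton, and within $\eta^2$ otherwise.*

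*If exact CG for $(\widetilde C,\tilde b)$ has $\rho_j>\varepsilon^2$ for $j\le k$, where $k\le\Gamma$, then some plain $O_*(\eta)$-run for $(C,b)$ has the same $\rho_0,\dots,\rho_k$.*

*Suppose also that $q\le k$, and that each group has a main coordinate such that the exact residuals $\tilde r_0,\dots,\tilde r_q$ have norm at most $\eta^2$ on the rest of the group. Then the run can be chosen with $p_j^TCp_l=O_*(\eta)$ for $l<j<q$.*

*Proof.* We use the scalars of the exact run, which satisfy the bounds of Lemma 1. Fix a group $i$, let $\lambda=C_{ii}$, and let $g_j$ be the restriction of $\tilde r_j$ to the group. We first find numbers $y_j=\pm\|g_j\|$, with $y_0\ge0$, such that for $j<k$

$$a_jy_{j+1}+(\lambda-a_j-\bar a_j)y_j+\bar a_jy_{j-1}=O_*(\eta),\qquad y_jy_{j+1}=g_j^Tg_{j+1}+O_*(\eta).\tag{6}$$

For a singleton we take $y_j=g_j$. For any other group, the exact form of (5) gives

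$$a_jg_{j+1}+(\lambda-a_j-\bar a_j)g_j+\bar a_jg_{j-1}=O_*(\eta^2).\tag{7}$$

Take the exterior product with $g_j$ and divide by $\rho_j$. This shows that $(a_j/\rho_j)\,g_j\wedge g_{j+1}$ is $O_*(\eta^2)$ for $j=0$ and changes by $O_*(\eta^2)$ at each step. Hence

$$g_j\wedge g_{j+1}=O_*(\eta^2).\tag{8}$$

Set $y_j=\zeta_j\|g_j\|$, where $\zeta_{-1}=\zeta_0=1$ and, with $\operatorname{sign}0=1$,

$$\zeta_{j+1}=\begin{cases}\zeta_j\operatorname{sign}(g_j^Tg_{j+1}),&\|g_j\|\ge\eta,\\-\zeta_{j-1},&\|g_j\|<\eta.\end{cases}$$

Suppose that $\|g_j\|\ge\eta$, and let $v=\zeta_jg_j/\|g_j\|$. By (8), the components of $g_{j\pm1}$ orthogonal to $v$ are $O_*(\eta)$. The sign rule then gives $v^Tg_{j\pm1}=y_{j\pm1}+O_*(\eta)$, the sign of $y_{j-1}$ being immaterial if $\|g_{j-1}\|<\eta$. Multiplying (7) by $v^T$ gives the first relation in (6). The second follows from $g_j=y_jv$.

Suppose instead that $\|g_j\|<\eta$. Then (7) gives $a_j\|g_{j+1}\|=\bar a_j\|g_{j-1}\|+O_*(\eta)$, and (6) follows from $\zeta_{j+1}=-\zeta_{j-1}$.

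Let $r_j$ collect the numbers $y_j$ of all groups, and set $p_j=r_j+\beta_jp_{j-1}$. Then

$$r_0=b+O_*(\eta),\qquad \|r_j\|^2=\rho_j,\qquad r_j^Tr_{j+1}=O_*(\eta).$$

By (6), the vectors $f_j=Cp_j-a_j(r_j-r_{j+1})$ satisfy $f_j=\beta_jf_{j-1}+O_*(\eta)$. Dividing by $\rho_j$ and summing, we get $f_j=O_*(\eta)$. This is the residual update in (3).

It follows that $r_j^TCp_j=a_j\rho_j+O_*(\eta)$ and $r_j^TCp_{j-1}=-a_{j-1}\rho_j+O_*(\eta)$. Therefore

$$p_j^TCp_j-a_j\rho_j=\beta_j^2\left(p_{j-1}^TCp_{j-1}-a_{j-1}\rho_{j-1}\right)+O_*(\eta).$$

Dividing by $\rho_j^2$ and summing gives $\alpha_j=\rho_j/(p_j^TCp_j)+O_*(\eta)$. This proves the first assertion.

For the second, let $\zeta_j$ be the sign of the main coordinate of $g_j$ for $j\le q$, and use the sign rule afterwards. For $j<q$, (6) follows directly from the main coordinate. If $\|g_{q-1}\|$ and $\|g_q\|$ are both at least $\eta$, then $\zeta_{q-1}\zeta_q=\operatorname{sign}(g_{q-1}^Tg_q)$, so the previous argument applies for $j\ge q$. For $j<q$, the vector $p_j$, placed in the main coordinates, differs by $O_*(\eta)$ from the exact direction. The exact directions are $\widetilde C$-conjugate, and the assertion follows. □

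We will use Theorem 2 with a standard interpolation bound. Suppose that $\tilde b$ has nonzero components $\tilde b_x$ at a set $\mathcal X$ of distinct eigenvalues of $\widetilde C$. Interpolating the CG residual polynomial on $\mathcal X$, evaluating at $0$, and applying the Cauchy–Schwarz inequality gives

$$\frac1{\rho_j}\le\sum_{x\in\mathcal X}\frac1{\tilde b_x^2\,\Omega(x)^2}\quad\text{for }j<|\mathcal X|,\qquad \Omega(x)=\prod_{y\in\mathcal X\setminus\{x\}}\left|1-\frac xy\right|.\tag{9}$$

## 4 | EFFECT OF THE UPDATE

Let $\mathcal S=\operatorname{range}(S)$, and let $T$ be the restriction to $\mathcal S^\perp$ of

$$C-CS(S^TCS)^{-1}S^TC.$$

For $y\in\mathcal S^\perp$ we have $C^{-1}Ty-y\in\mathcal S$. Thus $T^{-1}$ is the compression of $C^{-1}$ to $\mathcal S^\perp$, and $\Lambda(T)$ lies in the convex hull of $\Lambda(C)$.

The update does not change the exact iterates, but it changes the spectrum on which errors act.

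**Theorem 3.** *Assume (4), and let $k\le\Gamma$.*

1. *If $2(k+1)\,\omega_k(\Lambda(C),\Gamma^c\delta)^2\le\varepsilon^2$, then $N_F\le k$.*
2. *Consider a $\delta$-run of BFGS-C that reaches the update, and let $\Lambda'=\{1\}\cup\Lambda(T)$. The run stops within $q+k$ iterations if*

$$2(k+1)\,\frac{\max\Lambda'}{\lambda_{\min}}\,\omega_k(\Lambda',\Gamma^c\delta)^2\le\varepsilon^2.$$

*Proof.* By Lemma 2, a run of FIXED is a plain $O_*(\delta)$-run. Hence item 1 follows from Theorem 1.

For item 2, let $R_*$ be given by (2) with $S(S^TCS)^{-1}S^T$ in place of $SS^T$. Then $R_*CS=S$, and $CR_*y=Ty$ for $y\in\mathcal S^\perp$. Thus $\Lambda(R_*C)=\Lambda'$.

By Lemma 2, $R=R_*+O_*(\delta)$. Therefore the eigenvalues of $RC$ are within $O_*(\delta)$ of $\Lambda'$, and $\Lambda(R)\subset[\Gamma^{-c},\Gamma^c]$. The vectors $R^{1/2}r_{q+j}$ and $R^{-1/2}p_{q+j}$ form a plain $O_*(\delta)$-run for $R^{1/2}CR^{1/2}$, and

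$$\rho_q\le\max\Lambda(RC)\,\|r_q\|_{C^{-1}}^2+\delta\le2\max\Lambda'/\lambda_{\min}.$$

We conclude by Theorem 1, with $\Gamma$ replaced by a fixed power of itself. □

The stopping test treats the two procedures equally. In both, $b-Cx_j=r_j+O_*(\delta)$ for $j\le\Gamma^c$. By the spectral bounds just proved, stopping then certifies a $C$-norm error of at most $\varepsilon/\sqrt{\min\{1,\lambda_{\min}\}}+O_*(\delta)$.

We now consider large outliers. The polynomials in the proof of item 2 below are of the kind used by Saad[18] and Meyer et al.[19]

**Theorem 4.** *Assume (4). Suppose that $C$ has $s\ge1$ eigenvalues $\mu_1\le\dots\le\mu_s$ with $\mu_1\ge2L$, and that the others lie in $[\lambda_{\min},L]$, where $\lambda_{\min}\le1\le L$. Let $\kappa_0=L/\lambda_{\min}$.*

1. *We have $N_F\le c\,k_0\ln(2k_0/\varepsilon)$, where $k_0=s\sqrt{\kappa_0}\,\exp(3\sqrt{s/K})$.*
2. *Suppose also that $\mu_i\le(1-g)\mu_{i+1}$ for $i<s$, and that the component of $b$ along each of the $s$ corresponding unit eigenvectors has modulus at least $\tau$. Here $\Gamma^{-1}\le g\le\frac12$ and $\tau\ge\Gamma^{-1}$. If*

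$$q\ge3\left(s\ln(4/g)+\ln(1/\tau)\right),$$

*then $N_B\le q+c\sqrt{\kappa_0}\,\ln(2\kappa_0/\varepsilon)$.*

*Proof.* We use Theorem 3 with a fixed power of $\Gamma$ in place of $\Gamma$. A Chebyshev polynomial for $[1/(2\Gamma),2\Gamma]$ gives $N_F\le\Gamma^c$, so the restriction on $k$ causes no loss. We may assume that the radius in Theorem 3 is at most $\Gamma^{-K/2}$.

For item 1, let $\chi$ be a Chebyshev residual polynomial for $[\lambda_{\min}/2,2L]$, of degree $m_0\le c\sqrt{\kappa_0}$, bounded by $\frac12$ on that interval. On $[0,2\Gamma]$ it is bounded by $\Gamma^{4m_0}$. Put $e_i=\log_\Gamma\mu_i\in[0,1]$ and

$$\varphi(x)=\chi(x)\prod_{i=1}^s\left(1-\frac x{\mu_i}\right)^{m_i},\qquad m_i=\left\lceil\frac2K\Big(1+4m_0+\sum_{1\le l<i}m_l(e_i-e_l)\Big)\right\rceil.$$

Near $\mu_i$, the factor $|1-x/\mu_l|$ is at most $\Gamma^{e_i-e_l}$ for $l<i$, at most $\Gamma^{-K/2}$ for $l=i$, and at most $1$ for $l>i$. Near the other eigenvalues, all these factors are at most $1$. Hence $|\varphi|\le\frac12$ near $\Lambda(C)$.

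We have $m_i\le2m_0+\frac2K\sum_{1\le l<i}m_l(e_i-e_l)$. Iterating this inequality produces a sum over chains $i_0<\dots<i_j$. The $j$ increments of $e$ along a chain sum to at most $1$, so their product is at most $1/j!$. Therefore

$$\sum_{i=1}^sm_i\le2m_0s\sum_{j\ge0}\frac{(2s/K)^j}{(j!)^2}\le2m_0s\,e^{3\sqrt{s/K}}.$$

Thus $\deg\varphi\le ck_0$. A power of $\varphi$ with exponent $\lceil c\ln(2k_0/\varepsilon)\rceil$ proves item 1.

For item 2, consider a run that reaches the update, and let $C'$ be as in Lemma 2. Let $(\mu_i',u_i)$ be its $s$ largest eigenpairs, with $\|u_i\|=1$, and let $L'=L+O_*(\delta)$ bound its other eigenvalues. The outliers of $C$ have gaps of at least $\Gamma^{-1}$, so standard perturbation bounds give

$$\mu_1'\ge\tfrac32L',\qquad \mu_i'\le(1-g/2)\mu_{i+1}',\qquad |u_i^Tp_0|\ge\tau\|p_0\|/2.$$

The polynomial

$$\varphi_i(x)=\left(\frac x{\mu_i'}\right)^{q-s}\prod_{l\ne i}\frac{\mu_l'-x}{\mu_l'-\mu_i'}$$

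has degree $q-1$. Hence $\mathcal S$ contains $\varphi_i(C')p_0/(u_i^Tp_0)=u_i+h_i$, where $h_i$ is orthogonal to all the $u_l$. The assumption on $q$ gives $(3/2)^{q-s}\ge(4/g)^s/\tau$, and so

$$\|h_i\|\le\frac2\tau\left(\frac23\right)^{q-s}\left(\frac2g\right)^{s-1}\le\frac1{\sqrt s}.$$

Let $y\in\mathcal S^\perp$ be a unit vector, and let $y'$ be its component orthogonal to all the $u_i$. From $u_i^Ty=-h_i^Ty'$ we obtain $\|y'\|^2\ge\frac12$. Thus

$$y^TC^{-1}y\ge\frac1{2L'}-O_*(\delta)\ge\frac1{3L}.$$

It follows that $\Lambda'\subset[\lambda_{\min},3L]$. Item 2 now follows from Theorem 3 and a Chebyshev polynomial for $[\lambda_{\min}/2,4L]$. □

## 5 | SEPARATION OF THE TWO PROCEDURES

In this section, $K\ge K_0$ is a fixed integer and $0<\varepsilon\le\frac13$ is fixed. The examples depend on a parameter $t$, which tends to infinity as $\delta\to0$. Their dimensions do not depend on $t$, so the size restrictions in (4) and in Theorem 2 hold for large $t$. We write $\asymp$ for equality up to positive factors independent of $t$.

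**Theorem 5.** *For every $q\ge K$ and all sufficiently small $\delta$, there is a system with $\Lambda(C)\subset[1,\delta^{-1/K}]$ such that*

$$N_B\le c\,q\ln(q/\varepsilon),\qquad N_F\ge2^{\sqrt{q/K}/32-1}.$$

*Proof.* Let

$$s=\lfloor q/8\rfloor,\qquad \Gamma=t^{2s}=\delta^{-1/K},\qquad m_0=8K+2q+3,\qquad L=4m_0^2.$$

Let $\mathcal X_0$ consist of the $m_0$ extreme points of the Chebyshev polynomial of degree $m_0-1$ on $[1,L]$. Let $\Omega_0$ be the function in (9) for $\mathcal X_0$. Interpolating that polynomial on $\mathcal X_0$ and evaluating at $0$ gives

$$\Sigma:=\sum_{x\in\mathcal X_0}\frac1{\Omega_0(x)}=\cosh\left((m_0-1)\ln\frac{2m_0+1}{2m_0-1}\right)\le\cosh1.$$

Let $C$ be diagonal, with simple eigenvalues at the points of $\mathcal X_0$ and at $t^s,\dots,t^{2s-1}$. Take $b_x=(2\Sigma\,\Omega_0(x))^{-1/2}$ on $\mathcal X_0$, and $b_x=(2s)^{-1/2}$ at the outliers. Then $\|b\|=1$. Item 2 of Theorem 4 applies with $g=\frac12$ and $\tau=(2s)^{-1/2}$, and it gives the bound on $N_B$.

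For FIXED, let $\eta=\delta^2$ and $\Delta=(8K+2)s$, and define

$$m_i=1+\Big\lfloor\Delta^{-1}\sum_{s\le l<i}m_l(i-l)\Big\rfloor,\qquad s\le i<2s.$$

Form $\widetilde C$ by adjoining to each $t^i$ the eigenvalues $t^i+a\eta^2/m_i$, for $a=1,\dots,m_i-1$. Give each of them the component

$$\theta=\eta^2\Gamma^{-q-1}=t^{-2s(4K+q+1)}.$$

For $x\in\mathcal X_0$, we have $\Omega(x)\to\Omega_0(x)$. For $x$ in the group of $t^i$, we have $\Omega(x)\asymp t^{E_i}$, where

$$E_i=m_0i+\sum_{s\le l<i}m_l(i-l)-(m_i-1)(8Ks+i)\ge m_0s.$$

Hence $\theta\,\Omega(x)\to\infty$ on these groups, and the sum in (9) tends to $2\Sigma^2<5$. For large $t$, exact CG therefore has $\rho_j>\varepsilon^2$ for all $j<m_0+\sum_{i\ge s}m_i$.

The residual polynomials of degree at most $q$ have their roots in $[1,\Gamma]$, so they are bounded by $\Gamma^q$ on that interval. Thus the adjoined components of $\tilde r_0,\dots,\tilde r_q$ have norm at most $\eta^2$. Theorem 2 gives a $\delta$-run in which reorthogonalization is never triggered. Consequently, $N_F\ge m_{2s-1}$.

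Finally, let $h=\lceil2\sqrt\Delta\rceil\le8\sqrt{Ks}$. Since $1+\dots+h\ge2\Delta$, induction gives $m_{s+j}\ge2^{\lfloor j/h\rfloor}$. Hence $m_{2s-1}\ge2^{s/h-1}$, and the result follows from $s\ge q/16$. □

This example has $s=\lfloor q/8\rfloor$ outliers. It therefore shows that the exponent $\sqrt{s/K}$ in item 1 of Theorem 4 has the correct order.

The update does more than remove outliers, because it also moves the remaining eigenvalues. It can move them onto existing eigenvalues or into empty gaps. The next theorem uses both possibilities.

**Theorem 6.** *Let $q=1$. There are arbitrarily large integers $k$ with the following property. For all sufficiently small $\delta$, there are two systems with spectra in $[1,\delta^{-1/K}]$ such that*

$$N_B\le k,\quad N_F\ge k^{6/5}\qquad\text{for the first},$$

$$N_F\le k,\quad N_B\ge k^{6/5}\qquad\text{for the second}.$$

*Proof.* Let $n=2s+1$, $\Gamma=t^n=\delta^{-1/K}$, and $D=\operatorname{diag}(1,t^2,\dots,t^{2s})$. Choose a positive unit vector $b$ such that

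$$\sum_{i=0}^s\frac{t^{2i}b_i^2}{x-t^{2i}}\quad\text{is proportional to}\quad\frac{\prod_{l=1}^s(x-t^{2l-1})}{\prod_{i=0}^s(x-t^{2i})}.\tag{10}$$

The residues on the right are positive and equal to $t^{i-s}(1+o(1))$. Hence $b$ exists, and $b_i^2=t^{-i}(1+o(1))$.

The first matrix is obtained by appending to $D$ the eigenvalues $t,t^3,\dots,t^{2s-1}$. The second is obtained by appending $t^2,t^4,\dots,t^{2s}$. Each appended eigenvalue has a sufficiently large multiplicity, independent of $t$, and $b$ is extended by zeros. In exact arithmetic, the two systems have the same iterates.

Let $\mathcal S=\operatorname{span}\{b\}$. For $\mu=t^{2l-1}$, put $y=(D-\mu I)^{-1}Db$. By (10), $b^Ty=0$. From $Dy=\mu y+Db$ we get $b^TDy=b^TDb$, and hence $Ty=\mu y$. The exact residual $r_1=b-Db/(b^TDb)$ satisfies $y^Tr_1=-1$, and $\|y\|\le2$ for $t\ge2$.

Thus the update replaces the eigenvalues of $D$ by $1$ and the odd powers $t,\dots,t^{2s-1}$, and it leaves the appended eigenvalues unchanged. The component of $r_1$ at each new odd power has modulus at least $\frac12$.

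Fix an absolute constant $c_1$ large enough for all the $O_*$ estimates below. We will use the sequence defined by

$$w_{-1}(a)=w_0(a)=1,\qquad w_{i+1}(a)-2w_i(a)+w_{i-1}(a)=a\,w_i(a).$$

It equals $\cosh((i+\frac12)\vartheta)/\cosh(\vartheta/2)$, where $2\cosh\vartheta=2+a$. If $a$ is of order $1/s$ and $i=s-O(\sqrt s)$, then

$$\ln w_i(a)=(1+o(1))\,s\sqrt a\qquad(s\to\infty).\tag{11}$$

*The fast procedures.* Consider BFGS-C on the first system and FIXED on the second. Since $\|p_0-b\|\le2\delta$, the relevant set in Theorem 3 lies within $\Gamma^{c_1-K}$ of $s+1$ points

$$1=t^{e_0}<\dots<t^{e_s},\qquad e_i-e_l\le2(i-l)\quad(l<i).$$

Let $\Delta_1=(K-c_1-1)n$ and

$$m_i=1+\Big\lfloor\frac2{\Delta_1}\sum_{l<i}m_l(i-l)\Big\rfloor.$$

Near $t^{e_i}$, the polynomial $\prod_l(1-x/t^{e_l})^{m_l}$ has modulus at most

$$t^{2\sum_{l<i}m_l(i-l)-m_i(K-c_1)n}\le\Gamma^{-1}.$$

By induction, $m_i\le w_i(2/\Delta_1)$. For large $t$, Theorem 3 shows that both procedures stop within

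$$k=1+\lceil(s+1)\,w_s(2/\Delta_1)\rceil$$

iterations. By (11),

$$\ln k=(1+o(1))\sqrt{s/(K-c_1-1)}.\tag{12}$$

*The slow procedures.* FIXED on the first system is a plain run, because $q=1$.

For BFGS-C on the second system, take $p_0=b$. If $r\perp b$, then $Rr=\Pi r$ and $r^TRr=\|r\|^2$, where $\Pi=I-SS^TC$. If $p\perp b$, then $C\Pi p=Tp$ and $(\Pi p)^TC\Pi p=p^TTp$. Applying $\Pi$ to the directions therefore turns a plain run for $(T,r_1)$ into a second phase of BFGS-C. The errors grow by a factor of at most $\Gamma^c$.

In both cases we now have a plain problem with eigenvalues $t^e$, for $e_*\le e\le2s$, where $e_*=0$ in the first case and $e_*=1$ in the second. Call $e$ *visible* if $e-e_*$ is even, and *hidden* otherwise. Hidden eigenvalues are multiple and have zero components. Visible eigenvalues are simple. Their components are $t^{-e/4}(1+o(1))$ in the first case and at least $\frac12$ in the second.

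Put $\eta=\Gamma^{-K-c_1}$ and $\Delta_2=(K+c_1+1)n$. Define new integers by

$$\sigma_e=\sum_{e_*\le l<e}m_l(e-l),\qquad m_e=\begin{cases}1+\lfloor\sigma_e/(2\Delta_2)\rfloor,&e\text{ visible},\\\lfloor\sigma_e/\Delta_2\rfloor,&e\text{ hidden}.\end{cases}$$

We form $(\widetilde C,\tilde b)$ as follows, with $a=0,\dots,m_e-1$.

- Each visible eigenvalue is split into the points $t^e+a\eta^2/m_e$, which share its squared component equally.
- For each hidden eigenvalue, $m_e$ of its copies are moved to the points $t^e+a\eta/m_e$ and are given the component $\eta$.

At the smallest point, $\Omega\to1$. For a visible $e>e_*$,

$$\Omega\asymp t^{\sigma_e-(m_e-1)(2(K+c_1)n+e)}.$$

The exponent is at least $e-e_*$ if $m_e=1$, and at least $n$ otherwise. For a hidden $e$ with $m_e\ge1$,

$$\eta\,\Omega\asymp t^{\sigma_e-m_e(K+c_1)n-(m_e-1)e},$$

and the exponent is at least $n$.

Hence all terms in (9) tend to zero, except the first, which is at most $4+o(1)$. By Theorem 2, there is a $\delta$-run with at least $N=\sum_em_e$ iterations.

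It remains to estimate $N$. The sequence $\sigma_e$ is nondecreasing and convex, with second difference $m_e$, and $\sigma_e\ge(e-e_*)^2/4$. After the first $O(\sqrt s)$ indices we therefore have $\sigma_e\ge100\Delta_2$, so that $m_e\ge0.99\,\sigma_e/\Delta_2$ for hidden $e$. For the subsequent visible indices $e\le2s-2$, convexity gives

$$\sigma_{e+2}-2\sigma_e+\sigma_{e-2}=m_{e-1}+2m_e+m_{e+1}\ge\frac{2.98}{\Delta_2}\,\sigma_e.$$

Comparing with $w_i(2.98/\Delta_2)$, and using (11) and $N\ge\sigma_e/n$, we obtain

$$\ln N\ge(1+o(1))\sqrt{1.49\,s/(K+c_1+1)}.\tag{13}$$

If $K_0$ is large enough, then $1.49(K-c_1-1)/(K+c_1+1)>(6/5)^2$. By (12) and (13), $N\ge k^{6/5}$ for all large $s$. □

## 6 | CONCLUSIONS

FIXED and BFGS-C follow the same trajectory in exact arithmetic, but their errors evolve under different matrices. For FIXED the relevant spectrum is $\Lambda(C)$, and after the update it is $\{1\}\cup\Lambda(T)$. When the stored directions capture the large outliers, the update removes their effect, and the worst-case gain can be superpolynomial. This mechanism is consistent with the experiments of Bergamaschi et al.,[3] although we have not examined the spectra of their test problems. No general dominance result holds in our model, since even one stored direction can increase the worst-case iteration count by an unbounded factor.

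The separations are asymptotic, and their constants give no quantitative prediction for double precision. The slow runs use perturbations allowed by normwise error bounds, and we do not claim that IEEE arithmetic produces them. The loss is proved only for $q=1$, and the exponent $6/5$ is not claimed to be optimal.

## APPENDIX A

### ELEMENTARY PROPERTIES OF PERTURBED RUNS

*Proof of Lemma 1.* Let $\xi_i=p_i^Tr_i/\rho_i-1$. We show by induction on $j$ that

$$\|r_i\|_{C^{-1}}^2\le\|b\|_{C^{-1}}^2+1,\qquad|\xi_i|\le\tfrac12\qquad(i\le j).\tag{14}$$

This holds for $j=0$, with $\xi_0=O_*(\delta)$.

Together with $\rho_i>\varepsilon^2$, (14) bounds $\|r_i\|$ and $\rho_i$ from both sides. The identity

$$\frac{p_i}{\rho_i}=\sum_{l\le i}\frac{r_l}{\rho_l}+O_*(\delta)$$

bounds $\|p_i\|$ from above, and $p_i^Tr_i\ge\rho_i/2$ bounds it from below. The bounds on $\alpha_i$ follow. All exponents are independent of $j$.

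From (3),

$$\|r_{i+1}\|_{C^{-1}}^2=\|r_i\|_{C^{-1}}^2-\alpha_i\rho_i(1+2\xi_i)+O_*(\delta),\tag{15}$$

$$p_i^Tr_{i+1}=\rho_i\xi_i+O_*(\delta),\qquad \xi_{i+1}=\xi_i+O_*(\delta)\quad(i<k).$$

Summing over $i\le j$ closes the induction and gives $\xi_j=O_*(\delta)$.

Using this estimate in (3), we obtain

$$\alpha_j\,p_{j+1}^TCp_j=r_j^Tr_{j+1}+O_*(\delta),\qquad r_{j+1}^Tr_{j+2}=\alpha_{j+1}\beta_{j+1}\,p_j^TCp_{j+1}+O_*(\delta).$$

Hence $r_j^Tr_{j+1}/(\alpha_j\rho_j)$ changes by $O_*(\delta)$ at each step. It is $O_*(\delta)$ for $j=0$, which completes the proof. □

*Proof of Lemma 2.* For each iteration $j<q$ that is performed, we have

$$p_j\approx r_j+\sum_{l<j}\gamma_{jl}p_l,\qquad|p_j^TCp_l|\le\delta\quad(l<j).$$

Assume inductively that

- $\|r_i\|_{C^{-1}}^2\le\|b\|_{C^{-1}}^2+1$ for $i\le j$;
- $|p_l^Tr_i|\le\sqrt\delta$ for $l<i\le j$;
- $\|p_l\|_C\le2\|r_l\|_C$ and $|\xi_l|\le\frac12$ for $l<j$.

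These conditions bound the earlier norms and scalars from both sides, with exponents independent of $j$. The Gram matrix of $p_0,\dots,p_{j-1}$ in the $C$-inner product is diagonal up to $O_*(\delta)$. Therefore

$$\gamma_{jl}=-\frac{p_l^TCr_j}{p_l^TCp_l}+O_*(\delta)=-\frac{(r_l-r_{l+1})^Tr_j}{\rho_l}+O_*(\delta).$$

In particular, $\gamma_{jl}=O_*(1)$. Up to $O_*(\delta)$, the vector $p_j$ is a $C$-orthogonal projection of $r_j$, so $\|p_j\|_C\le2\|r_j\|_C$. We also have $\xi_j=O_*(\sqrt\delta)$.

Up to an error $\delta$, each $r_i$ is a combination of $p_0,\dots,p_i$ with coefficients $O_*(1)$. Hence $r_i^Tr_j=O_*(\sqrt\delta)$ for $i<j$, and

$$\gamma_{j,j-1}=\beta_j+O_*(\sqrt\delta),\qquad\gamma_{jl}=O_*(\sqrt\delta)\quad(l<j-1).\tag{16}$$

In $p_j^Tr_j$, the errors in (16) multiply numbers of modulus at most $\sqrt\delta$. Consequently,

$$\frac{p_j^Tr_{j+1}}{\rho_j}=\frac{p_{j-1}^Tr_j}{\rho_{j-1}}+O_*(\delta),\qquad p_l^Tr_{j+1}=p_l^Tr_j+O_*(\delta)\quad(l<j),$$

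where the first term on the right is absent for $j=0$. Summation gives $p_l^Tr_i=O_*(\delta)$ for $l<i\le j+1$. Together with (15), this closes the induction and proves the bound on $r_q$.

With this improved estimate, (16) holds with $\delta$ in place of $\sqrt\delta$. The iterations therefore form a plain $O_*(\delta)$-run. The relation $S^TCS=I+O_*(\delta)$ follows from the lower bounds on $\|p_j\|$.

Finally, for $j\le q-2$, the vector $Cp_j=(r_j-r_{j+1})/\alpha_j+O_*(\delta)$ is within $O_*(\delta)$ of $\operatorname{span}\{p_0,\dots,p_{j+1}\}$. Orthonormalize $p_0,\dots,p_{q-1}$ in this order, which requires coefficients $O_*(1)$, and complete them to an orthonormal basis. In this basis, the entries $(l,j)$ of $C$ with $j\le q-2$ and $l>j+1$ form a matrix of norm $O_*(\delta)$. Setting them and their transposes to zero gives a symmetric $C'=C+O_*(\delta)$ with $\mathcal K_q(C',p_0)\subseteq\operatorname{range}(S)$. □
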